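\documentclass{report}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{al}{Algorithm}
\renewcommand{\qedsymbol}{$\blacktriangleleft$}
\newcommand{\OBS}{\mathcal{O}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tih}{\widetilde{h}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Nonlinear Unknown Input Observability:\\ A Short Proof of the Analytical Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unknown input observability asks which functions of the state can be recovered from the controls and the outputs when some inputs are not measured. Martinelli answered this question with a codistribution computed by differentiation and rank tests. We give a short, self-contained proof of his theorem. The theorem is local. It holds where the codistribution has locally constant dimension, for generic unknown inputs, with the system and the unknown inputs both smooth or both analytic; examples show that these conditions cannot be dropped. The convergence of the computation, previously obtained by a long nested induction, follows here from the fact that a product of two factors vanishing at a point has zero differential there. For systems not in canonical form, the printed algorithm needs repair: one loop ends a step early, and the main loop may never stop. We prove that the corrected algorithm is right whenever it stops. We also give a replacement that always stops and decides observability on an open dense set of states and input derivatives.
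\end{abstract}

\chapter{Introduction}

A function of the state is observable when its initial value can be recovered from a record of the inputs and the outputs. If every input is known, the rank condition of Hermann and Krener \cite{HK} identifies these functions: one differentiates the outputs along the vector fields of the system until the span of the gradients stops growing.

If some inputs are unknown, one can add them and their time derivatives to the state \cite{Belo,MED15}. The state then grows at each step, and it is no longer clear when to stop. Martinelli \cite{TAC19,Book} showed how to remain in the original state space, at the price of an infinite family of vector fields, the autobrackets. Sarafrazi, Kotta and Bartosiewicz \cite{SKB} found a stopping rule for driftless systems with one unknown input. In \cite{M}, Martinelli extended this rule to all systems in canonical form and gave an algorithm for the remaining systems. His main result, \cite[Theorem 2.1]{M}, says that these algorithms compute the observability codistribution. His more recent work \cite{UID} studies a different, passive notion, in which the control is prescribed.

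The existing proof of that result has three parts.
\begin{itemize}
\item The book \cite{Book} identifies the observability codistribution with the limit of an infinite recursion.
\item Theorem 4.1 of \cite{M} shows that a finite algorithm reaches this limit. Its proof introduces structure functions for the autobrackets, a recursive law for them, and a nested induction that carries an invertible multi-index tensor.
\item Systems not in canonical form are referred to \cite{IF22}.
\end{itemize}

We use none of these results. Besides the inverse function theorem and the basic theory of differential equations, we need only the convergence of Chen--Fliess series, and only in the analytic setting.

Several ideas are borrowed. The vector fields $\gh^\alpha$, the autobrackets and the variables $v$ below are Martinelli's, and our closed charts are close to the normal form of \cite{UID}. The bound $s+r$ is taken from \cite{M}, which credits \cite{SKB} for the first criterion of this kind. Lemma \ref{LemHankel} is a differential version of the Hankel matrix argument of partial realization theory \cite{Tether}. Lemma \ref{LemControl} builds a universal input in the sense of Sussmann \cite{Suss79}. Lemma \ref{LemGeneric} adapts the principle of Wang and Sontag \cite{WS} that derivatives of an input reveal as much as switching it. Algorithm \ref{AlgoGeneral} is a variant of the structure algorithm \cite{Singh}, written on the infinite jet space used in \cite{FLMR}.

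Chapter \ref{ChSystem} states the theorem, and Chapters \ref{ChConv} and \ref{ChProof} prove it. Chapter \ref{ChGeneral} treats arbitrary systems, and Chapter \ref{ChAppl} contains two examples. In summary, we contribute the following.
\begin{enumerate}
\item A proof of the convergence theorem \cite[Theorems 3.1 and 4.1]{M} from one elementary lemma, with the same bound $s+r$ and no further hypothesis (Theorem \ref{ThConv}).
\item A proof of the main theorem directly from the definition of observability, at regular points and for generic unknown inputs, in the smooth and the analytic settings (Theorem \ref{ThMain}). One argument covers the four cases of \cite{M}. The fourth is false as printed, and we prove it with a corrected loop bound.
\item An example on which the general algorithm of \cite{M} never stops, and a replacement that stops for every system and is valid on an open dense set (Theorem \ref{ThGeneral}).
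\end{enumerate}

\chapter{The system and the problem of observability}\label{ChSystem}

\section{Basic equations}

We consider, in local coordinates $x\in\mathbb{R}^n$, the system
\begin{equation}\label{EqSystem}
\dot x=g^0(x,t)+\sum_{i=1}^{m_u}f^i(x,t)u_i+\sum_{k=1}^{m_w}g^k(x,t)w_k,\qquad y=h(x,t)\in\mathbb{R}^p .
\end{equation}
The control $u$ is known, measurable and bounded. The input $w$ is unknown. Either the data and $w$ are all smooth, or they are all analytic. Vector fields act on functions as derivations, so $f^i\lambda$ is a Lie derivative. Spans have smooth coefficients, $d$ is the full differential, and $\nabla$ is the gradient in $x$.

Let $Z$ be the space with coordinates $(t,x,\bar w)$, where $\bar w=(w,w^{(1)},w^{(2)},\dots)$. It carries the product topology, and each function on it depends on finitely many coordinates. Set
\[
D=\partial_t+g^0+\sum_kw_kg^k+\sum_{k,j}w_k^{(j+1)}\frac{\partial}{\partial w_k^{(j)}} .
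\]
For any list of functions $a$ we write $a^{(j)}=D^ja$ and $\bar a=(a,a^{(1)},\dots)$. A solution of (\ref{EqSystem}), together with the derivatives of $w$, is a curve in $Z$, which we call a \emph{motion}. The motions with smooth $w$ are exactly the integral curves of $D+\sum_iu_if^i$.

We denote by $\Hf$ the smallest real algebra of functions that contains $1$, $t$ and the outputs and is stable under $D$ and the $f^i$. Its elements are polynomials in $\bar w$.

An \emph{extension} of (\ref{EqSystem}) is obtained by moving finitely many of the first derivatives $w_k,w_k^{(1)},\dots$ of each unknown input into the state, and by listing among the outputs finitely many elements of $\Hf$ that depend only on $t$ and the new state. An extension again has the form (\ref{EqSystem}), with the same $Z$, $D$, $f^i$ and $\Hf$. Only the original outputs are regarded as measured.

\section{Observable function}

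We use \cite[Definition 2.1]{M}, in the weak local sense of \cite{HK}, and make the role of $w$ explicit.

\begin{definition}\label{DefObs}
Let $P\in Z$ be determined by $(t_0,x_0)$ and an unknown input $w$. A function $\theta$ is \emph{observable at $(t_0,x_0)$ under $w$} if, for every neighbourhood $V$ of $P$, there are a control $u$, a time $T>0$ and a neighbourhood $B$ of $P$ such that:
\begin{itemize}
\item the motion produced by $x_0$, $u$ and $w$ stays in $V$ on $[t_0,t_0+T]$;
\item every motion that starts in $B$ at time $t_0$, and has the same control and output on this interval, starts with the value $\theta(P)$ of $\theta$.
\end{itemize}
It is \emph{observable at $(t_0,x_0)$} if this holds for generic $w$, that is, whenever $\bar w(t_0)$ avoids the zeros of some nonzero polynomial.
\end{definition}

\section{The solution}\label{SecSolution}

Fix $0\le m\le m_w$ and outputs $\tih_1,\dots,\tih_m$ such that the matrix $(g^k\tih_q)_{1\le k,q\le m}$ is invertible on an open set $U$ of points $(t,x)$. Let $\eta=(w_{m+1},\dots,w_{m_w})$. The system is in \emph{canonical form} when $m=m_w$. In that case $\eta$ is empty, and every mention of it can be ignored.

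Greek indices run from $0$ to $m$. We absorb $t$ and $\eta$ into the drift by setting $\tih_0=t$, $G^k=g^k$ for $1\le k\le m$, and
\[
G^0=\partial_t+g^0+\sum_{k>m}\Big(w_kg^k+\sum_jw_k^{(j+1)}\frac{\partial}{\partial w_k^{(j)}}\Big).
\]
The matrix $\mu^\alpha_\beta=G^\alpha\tih_\beta$ is invertible. With $\nu=\mu^{-1}$, put
\begin{equation}\label{EqHat}
\gh^\alpha=\sum_\beta\nu^\alpha_\beta G^\beta,\qquad A^\alpha\phi=\sum_\beta\nu^\alpha_\beta[G^\beta,\phi].
\end{equation}
An \emph{autobracket of length $k\ge0$} is a field $A^{\alpha_k}\cdots A^{\alpha_1}f^i$. It has only $x$-components, and they depend on $(t,x,\bar\eta)$.

Let $\Delta_k$ be the span of the autobrackets of length at most $k$. Let $\Omega^g_k$ be the span of the gradients $\nabla G^{\beta_j}\cdots G^{\beta_1}\tih_q$ with $j\le k$. Choose integers $s\ge1$ and $r\ge0$ such that
\begin{equation}\label{EqSR}
\Omega^g_s=\Omega^g_{s-1},\qquad \Delta_{r+1}=\Delta_r
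\end{equation}
near every point of a dense set. In \cite{M} the least such integers are used. The values $s=n$ and $r=n-1$ always work: where the dimensions are locally constant, each chain grows strictly until it becomes stationary.

\begin{al}\label{AlgoO}
The \emph{generators} of level $0$ are the outputs and the functions $\phi\tih_q$, where $\phi$ is an autobracket of length at most $s+r$. Those of level $k+1$ are obtained by applying the $f^i$ and the $\gh^\alpha$ to those of level $k$. Let $\OBS_k$ be the span of the gradients of the generators of level at most $k$, and let $\OBS=\bigcup_k\OBS_k$. The \emph{exit test} is passed if no generator depends on $\bar\eta$.
\end{al}

In canonical form the exit test is always passed. The computation stops in the usual way. Suppose that $\OBS_k=\OBS_{k-1}$, with constant dimension, and that no generator of level at most $k$ involves $\bar\eta$. Then every generator is locally a function of $t$ and of generators of level less than $k$, so the test is passed and $\OBS=\OBS_k$.

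A point of $U$ is \emph{regular} if $\OBS$ has constant dimension near it. When the test is passed, the regular points form a dense open subset of $U$.

\begin{theorem}\label{ThMain}
Suppose that (\ref{EqSystem}), or an extension of it, passes the exit test. Let $\theta$ be a function of its state and let $(t_0,x_0)$ be a regular point.
\begin{enumerate}
\item[(i)] If $\nabla\theta\in\OBS$ near $(t_0,x_0)$, then $\theta$ is observable at $(t_0,x_0)$. The control can be chosen independently of $w$. The neighbourhood $B$, which may depend on $w$, need restrict only the state.
\item[(ii)] If $\theta$ is observable at $(t_0,x_0)$ under even one $w$, then $\nabla\theta\in\OBS$ at $(t_0,x_0)$.
\end{enumerate}
In particular, if $\theta$ is observable on an open subset of $U$, then $\nabla\theta\in\OBS$ on a dense part of that subset.
\end{theorem}

The first three cases of \cite[Theorem 2.1]{M} are instances of $m=m_w$. The fourth is derived in Section \ref{SecPrinted}. We have spelled out four conditions, and each is necessary.
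\begin{itemize}
\item \emph{The input $w$ must be generic.} For $\dot x=(w,x_3w,0)$ and $y=(x_1,x_2)$, the dimension of $\OBS$ is $3$, but $w=0$ hides $x_3$.
\item \emph{In (i), one point is not enough.} Take $\dot x=0$, $y=x_1$ and $\theta=x_2^2$ at the origin.
\item \emph{In (i), regularity cannot be dropped.} Take $\dot x=0$, $h=e^{-1/x^2}\sin(1/x)$ and $\theta=\int_0^x(h')^2$. Then $\nabla\theta=h'\nabla h$, but $\theta$ is strictly increasing and the zeros of $h$ accumulate at $0$.
\item \emph{In (ii), $w$ cannot be more regular than the data.} Take $\dot x=(a(t)x_2+w,0)$ and $y=x_1$, with $a$ smooth and nowhere analytic. If $w$ is known to be analytic, then $y$ determines $x_2$, although $\OBS=\spn\{\nabla x_1\}$. Part (i) remains true in this mixed setting, since there are fewer motions to exclude.
\end{itemize}

\chapter{Convergence of the solution}\label{ChConv}

\section{Equivalence with the infinite recursion}

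The recursion of \cite{Book} starts from $\Omega_0=\spn\{\nabla h_1,\dots,\nabla h_p\}$. To form $\Omega_{k+1}$, it applies the $f^i$ and the $\gh^\alpha$ to the functions found so far, and adds the functions $\phi\tih_q$ with $\phi$ an autobracket of length $k$. The next statement contains Theorems 3.1 and 4.1 of \cite{M}.

\begin{theorem}\label{ThConv}
On any open set where (\ref{EqSR}) holds, $d(\phi\tih_q)$ lies in the span $\Theta$ of the differentials of the generators, for every autobracket $\phi$. Hence $\Omega_k\subseteq\OBS$ for all $k$. Conversely, if Algorithm \ref{AlgoO} stops with $\OBS=\OBS_j$, then $\OBS\subseteq\Omega_k$ for $k\ge s+r+1+j$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{LemHankel} below with $X^\alpha=\gh^\alpha$ and $\Gamma^\alpha=\sum_\beta\nu^\alpha_\beta\,\partial(G^\beta x)/\partial x$, starting from the columns $f^i$ and the rows $\nabla\tih_q$. The operators $A^\alpha$ of the lemma are those of (\ref{EqHat}), and
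\[
B^\alpha\nabla\lambda=\sum_\beta\nu^\alpha_\beta\nabla G^\beta\lambda .
\]
As $\nu$ is invertible, the rows of length at most $k$ span $\Omega^g_k$. Thus (\ref{EqSR}) is the hypothesis of the lemma on rows and columns. By construction, $\Theta$ is invariant under the $\gh^\alpha$ and contains $d(\phi\tih_q)$ for $\phi$ of length at most $s+r$. The lemma gives the first claim.

Since $\Theta$ is also invariant under the $f^i$, it contains the differentials of all the functions that define $\Omega_k$. Taking $x$-components gives $\Omega_k\subseteq\OBS$. Finally, $\OBS_0\subseteq\Omega_{s+r+1}$, and so $\OBS_j\subseteq\Omega_{s+r+1+j}$.
\end{proof}

\section{Intermediate technical result}

Let $X^\alpha$ be finitely many vector fields, and let $\Gamma^\alpha$ be $n\times n$ matrices of functions. For a column $\phi$ and a row $\omega$ of $n$ functions, put
\[
A^\alpha\phi=X^\alpha\phi-\Gamma^\alpha\phi,\qquad B^\alpha\omega=X^\alpha\omega+\omega\Gamma^\alpha ,
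\]
where $X^\alpha$ acts on each component. Fix finitely many initial columns and rows. A column or row \emph{of length $k$} is obtained from an initial one by applying $k$ of these operators. An \emph{entry} is a product $\omega\phi$, and its length is the sum of the two lengths.

\begin{lemma}\label{LemHankel}
Suppose that the rows of length $s$ lie in the span of the shorter rows, and the columns of length $r+1$ in the span of the shorter columns. Let $\Theta$ be a codistribution invariant under the $X^\alpha$, and call an entry \emph{good} if its differential lies in $\Theta$. Suppose that, among the entries of length at most $s+r$, either all those with an initial row are good, or all those with an initial column are good. Then every entry is good.
\end{lemma}

\begin{proof}
Assume that all entries of length less than $k$ are good. We have
\[
X^\alpha(\omega\phi)=(B^\alpha\omega)\phi+\omega(A^\alpha\phi).
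\]
Hence, in an entry of length $k$, an operator can be moved from one factor to the other without affecting goodness. It is therefore enough to treat the entries of length $k$ whose row has one length of our choice. For $k\le s+r$, the hypothesis does this.

For $k>s+r$, take $\omega$ of length $s$ and $\phi$ of length $k-s$. The span of the columns of length at most $r$ is stable under each $A^\alpha$, because $A^\alpha(b\phi)=(X^\alpha b)\phi+bA^\alpha\phi$. So we can write $\omega=\sum a_i\omega_i$ and $\phi=\sum b_j\phi_j$, with rows $\omega_i$ of length less than $s$ and columns $\phi_j$ of length at most $r$. At any point $P$, both factors of
\[
\Big(\omega-\sum_ia_i(P)\,\omega_i\Big)\Big(\phi-\sum_jb_j(P)\,\phi_j\Big)
\]
vanish, so the product has zero differential at $P$. This says that
\[
d(\omega\phi)=\sum_ia_i\,d(\omega_i\phi)+\sum_jb_j\,d(\omega\phi_j)-\sum_{i,j}a_ib_j\,d(\omega_i\phi_j).
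\]
Every entry on the right has length less than $k$.
\end{proof}

\chapter{Proof of the main theorem}\label{ChProof}

\section{Closed charts}

By a \emph{chart} we mean a system of coordinates
\[
(t,z,\bar v;\ \zeta,\bar\eta)
\]
on an open subset of $Z$. Here $z,v,\zeta,\eta$ are finite lists of functions, and each member of $\eta$ is one of the $w_k^{(j)}$. The range must be a product of open intervals, all but finitely many equal to $\mathbb{R}$. Each original coordinate must be a smooth function of finitely many new ones.

Let $\R$ be the algebra of functions that depend only on $(t,z,\bar v)$. The chart is \emph{closed} if $\R$ contains the outputs and is stable under $D$ and the $f^i$. In that case $\Hf\subseteq\R$.

\section{Proof}

The proof uses three lemmas from Section \ref{SecTech}. One control reveals the initial values of all of $\Hf$ (Lemma \ref{LemControl}). In a closed chart, no control reveals $\zeta$ or $\bar\eta$ (Lemma \ref{LemHidden}). For a suitable $w$, the gradients of $\Hf$ span $\OBS$ (Lemma \ref{LemGeneric}).

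\begin{proof}[Proof of Theorem \ref{ThMain}]
Put $v_q=D\tih_q\in\Hf$ for $1\le q\le m$, and $v_0=w_0=1$. Then $v_\beta=\sum_\alpha w_\alpha\mu^\alpha_\beta$. So, for a function $\lambda(t,x,\bar\eta)$ and an autobracket $\phi$,
\begin{equation}\label{EqD}
D\lambda=\sum_\alpha v_\alpha\,\gh^\alpha\lambda,\qquad [D,\phi]=\sum_\alpha v_\alpha A^\alpha\phi .
\end{equation}
Moreover, $v_q^{(j)}$ equals $\sum_{k=1}^m\mu^k_qw_k^{(j)}$ plus a polynomial in $\bar\eta$ and in lower derivatives of $w_1,\dots,w_m$. Hence $(t,x,\bar v,\bar\eta)$ are coordinates over $U$. The passage between $\bar w$ and $(\bar v,\bar\eta)$ is triangular and polynomial in both directions.

Choose generators $z_1,\dots,z_e$ whose gradients form a basis of $\OBS$ near $(t_0,x_0)$, and complete them to local coordinates $(t,z,\zeta)$ on $U$. This gives a chart. By the exit test and regularity, every generator is a function of $(t,z)$.

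\emph{The chart is closed.} The outputs and the $f^iz$ lie in $\R$. By (\ref{EqD}) so does $Dz$, and thus $D\R\subseteq\R$. By Theorem \ref{ThConv}, the derivatives of $\phi\tih_q$ in $\zeta$ and $\bar\eta$ vanish on a dense set, hence everywhere. So $\phi\tih_q\in\R$ for every autobracket $\phi$. By (\ref{EqD}),
\[
\phi D^{k+1}\tih_q=D(\phi D^k\tih_q)-\sum_\alpha v_\alpha(A^\alpha\phi)D^k\tih_q .
\]
Induction on $k$ gives $\phi D^k\tih_q\in\R$ for all $\phi$ and $k$. In particular $f^iv_q^{(k)}\in\R$, and so $f^i\R\subseteq\R$.

Statement (ii) now follows from Lemma \ref{LemHidden}.

For (i), recall that $\Hf\subseteq\R$. Lemma \ref{LemGeneric} therefore provides $\lambda_1,\dots,\lambda_e\in\Hf$ with $\det(\partial\lambda/\partial z)\ne0$ at some point over $(t_0,x_0)$. Over $(t_0,x_0)$, this determinant is a nonzero polynomial in $\bar w$. Let $w$ avoid its zeros, and apply the control of Lemma \ref{LemControl} for a time short enough to remain in $V$. Any motion with the same output starts with the same values of $\bar v$ and of $\lambda(t_0,z,\bar v)$. If its initial state is close to $x_0$, the inverse function theorem shows that it starts with the same $z$. Since $\nabla\theta\in\OBS$ near $(t_0,x_0)$, the function $\theta$ depends locally only on $(t,z)$. It therefore starts with the same value too.
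\end{proof}

\section{Intermediate technical results}\label{SecTech}

\begin{lemma}\label{LemControl}
There is a bounded control with the following property. If two motions driven by it have the same output on some interval $[t_0,t_0+T]$, then every element of $\Hf$ has the same value at their initial points.
\end{lemma}

\begin{proof}
Put $X_0=D$ and $X_i=D+f^i$. Each corresponds to a constant control. A \emph{test} consists of indices $a_1,\dots,a_k$ and positive integers $\sigma_1,\dots,\sigma_k$. To run it at scale $\varepsilon$ is to follow $X_{a_1}$ for a time $\varepsilon\sigma_1$, then $X_{a_2}$ for a time $\varepsilon\sigma_2$, and so on. List the tests so that each occurs infinitely often. Run the $j$-th at scale $\varepsilon_j$ from the time $t_0+\varepsilon_j^{\,j}$, where $0<\varepsilon_j\le1/j$ is so small that it ends before the $(j-1)$-th begins. Set $u=0$ at all other times.

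The algebra $\Hf$ is generated by $t$ and the functions $X_{a_1}\cdots X_{a_k}h_l$. Suppose that one of them takes different values at the two initial points, and choose it with $k$ minimal. Then $k\ge1$. Keep the two unknown inputs fixed. Let $\delta(\tau_1,\dots,\tau_k)$ be the difference between the two values of $h_l$ after following $X_{a_1},\dots,X_{a_k}$ for times $\tau_1,\dots,\tau_k$ from $t_0$.

The Taylor coefficients of $\delta$ of degree less than $k$ vanish, and that of $\tau_1\cdots\tau_k$ does not. So $\delta=Q+O(|\tau|^{k+1})$, with $Q\ne0$ homogeneous of degree $k$. Pick positive integers $\sigma$ with $Q(\sigma)\ne0$. Whenever $(a,\sigma)$ is the $j$-th test, the two outputs at its end differ by
\[
\varepsilon_j^{\,k}Q(\sigma)+O(\varepsilon_j^{\,k+1})+O(\varepsilon_j^{\,j}).
\]
The last term accounts for the displacement of $(t,x)$ before the test begins. For large $j$ this difference is nonzero and occurs before $t_0+T$, a contradiction.
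\end{proof}

\begin{lemma}\label{LemHidden}
Suppose that $\theta$ is observable at $(t_0,x_0)$ under $w$, and that the corresponding point $P$ lies in the domain $V$ of a closed chart. Then the derivatives of $\theta$ in $\zeta$ and $\bar\eta$ vanish at $P$.
\end{lemma}

\begin{proof}
Take $u$, $T$ and $B$ from Definition \ref{DefObs}. Write the motion as $(\rho(t);\zeta(t),\bar\eta(t))$, where $\rho=(t,z,\bar v)$. Let $\eta'$ be $\eta$ plus a polynomial in $t$ of any fixed degree, with small coefficients. Starting from any value close to $\zeta(t_0)$, solve
\begin{equation}\label{EqZeta}
\dot\zeta'=\Big(D\zeta+\sum_iu_if^i\zeta\Big)\big(\rho(t);\zeta',\bar\eta'(t)\big).
\end{equation}
By continuous dependence, the curve $(\rho;\zeta',\bar\eta')$ starts in $B$ and stays in $V$ on $[t_0,t_0+T]$. It is an integral curve of $D+\sum u_if^i$: the equations for $\rho$ involve only $\rho$, because the chart is closed, and those for $\bar\eta$ hold because $f^i\bar\eta=0$. So it is a motion, with a smooth unknown input $w'$ and the same output. Hence $\theta$ takes the value $\theta(P)$ at its initial point. This proves the lemma in the smooth setting.

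In the analytic setting we must also check that $w'$ is analytic near each time $t_1$. We use the following classical fact \cite{Fliess,Suss83}. For an analytic control-affine system and a bounded control, the value of an analytic function along a trajectory is given, for small $|t-t_1|$, by its Chen--Fliess series. This series depends only on the control and on the iterated Lie derivatives of the function at time $t_1$.

Repeat the construction near $t_1$ with $u=0$ and the same $\eta'$, from the two points reached at $t_1$. Equation (\ref{EqZeta}) is then analytic, and it yields an analytic input $w''$ with the same derivatives as $w'$ at $t_1$. The iterated Lie derivatives of a component of $\rho$ lie in $\R$, so they agree at the two points. Hence, under $u$, each component of $\rho$ agrees near $t_1$ along the motions driven from these points by $w$ and by $w''$. Only finitely many components enter (\ref{EqZeta}) and the expression of $w$ in the chart. Uniqueness for (\ref{EqZeta}) now gives $w'=w''$ near $t_1$.
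\end{proof}

In the last lemma, partial derivatives and gradients are taken in the coordinates $(t,x,\bar v,\bar\eta)$. This does not change the gradients of the generators.

\begin{lemma}\label{LemGeneric}
Over each point of $U$ there is a point $P\in Z$ at which the space $E(P)=\{\nabla\lambda(P):\lambda\in\Hf\}$ contains the gradients of all the generators.
\end{lemma}

\begin{proof}
Write $\partial_{q,j}=\partial/\partial v_q^{(j)}$. The \emph{order} of a function is the largest $j$ such that it depends on $v^{(j)}$. By triangularity, autobrackets do not raise the order, and $D$ raises it by at most one. Let $\Hf_k$ be the smallest algebra that contains $\Hf$ and is stable under all $\partial_{q,j}$ with $j\ge k$. These algebras decrease with $k$. Put $\Hf_\infty=\bigcap_k\Hf_k$.

Among the points over the given one, choose $P$ with $\dim E(P)$ maximal. The space $E(P)$ is spanned by the gradients of finitely many elements of $\Hf$, of order less than some $k$. Changing the coordinates $v^{(j)}$ of $P$ with $j\ge k$ leaves these gradients unchanged. By maximality it leaves $E$ unchanged. Differentiating in these coordinates gives $\nabla\lambda(P)\in E(P)$ for all $\lambda\in\Hf_k$. It remains to show that the generators lie in $\Hf_\infty$.

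Let $X$ be $D$ or an $f^i$. For $j\ge1$, evaluation on the coordinates gives
\[
[\partial_{q,j},X]=\sum_{q'}\sum_{l\ge j-1}\big(\partial_{q,j}Xv_{q'}^{(l)}\big)\,\partial_{q',l}.
\]
For $j>k$ this field maps $\Hf_k$ into itself. So the algebra $\{\lambda\in\Hf_k:X\lambda\in\Hf_k\}$ contains $\Hf$ and is stable under $\partial_{q,j}$ for $j>k$. It therefore contains $\Hf_{k+1}$. Thus $D$ and the $f^i$ preserve $\Hf_\infty$.

Suppose that an autobracket $\phi$ preserves $\Hf_\infty$. Then so do the iterated commutators $\mathrm{ad}_D^{\,j+1}\phi$. By (\ref{EqD}), such a commutator equals $\sum_qv_q^{(j)}A^q\phi$ plus a combination of autobrackets with coefficients of order less than $j$. Hence, for $\lambda\in\Hf_\infty$, $1\le q\le m$ and all large $j$,
\[
(A^q\phi)\lambda=\partial_{q,j}\big((\mathrm{ad}_D^{\,j+1}\phi)\lambda\big)\in\Hf_j .
\]
So $A^q\phi$ preserves $\Hf_\infty$, and then so does $A^0\phi=[D,\phi]-\sum_qv_qA^q\phi$. By induction every autobracket preserves $\Hf_\infty$, which therefore contains the generators of level $0$.

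Likewise, if a generator $\lambda$ lies in $\Hf_\infty$, then $\gh^q\lambda=\partial_{q,j}D^{j+1}\lambda\in\Hf_j$ for all $j$, and $\gh^0\lambda=D\lambda-\sum_qv_q\gh^q\lambda$. So the generators of the next level lie in $\Hf_\infty$ too.
\end{proof}

\chapter{The general non canonical case}\label{ChGeneral}

\section{Martinelli's algorithm}\label{SecPrinted}

The main loop of \cite[Algorithm 5.1]{M} builds extensions of (\ref{EqSystem}). Indeed, the functions it adds have the forms $f^i\lambda$, $D\lambda$ and $(\mathrm{ad}_D^kf^i)\tih_q$, so they belong to $\Hf$. The loop has two exits. At the first, $m=m_w$, and the result is the codistribution of Algorithm \ref{AlgoO} for the current extension.

The second exit is decided by \cite[Algorithm 5.2]{M}. This routine forms the generators of Algorithm \ref{AlgoO} while moving derivatives of $\eta$ into the state. At each stage it checks that they are annihilated by the fields attached to the last $m_w-m$ unknown inputs. Before any augmentation these fields are $[\partial/\partial\eta_k,\gh^0]$, and afterwards they are the highest $\partial/\partial\eta_k^{(j)}$ present. Since $[\partial/\partial\eta_k^{(j)},\gh^0]=\partial/\partial\eta_k^{(j-1)}$ for $j\ge1$, this is our exit test.

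The routine needs a correction. Its loop uses autobrackets of length at most $s+r-1$, and it must run once more, as Section \ref{SecEx1} shows. (Also, for $m=0$, its closure must include the $f^i$, as it does in the worked example of \cite{M}.) With these changes, Theorem \ref{ThMain} applies at both exits. This proves the fourth case of \cite[Theorem 2.1]{M}: any codistribution returned is the observability codistribution of the extension returned.

Termination of the main loop cannot be proved, because it fails (Section \ref{SecEx2}). Lemma \ref{LemHankel} gives a simpler procedure that always stops.

\section{An algorithm that always stops}

\begin{al}\label{AlgoGeneral}
Start on a box in $Z$, with $z$ and $v$ empty, $\zeta=x$ and $\eta=w$. Consider the components of
\[
h,\qquad Dz,\qquad f^iz,\qquad f^iv^{(k)}\quad(0\le k\le2n-1).
\]
If they all lie in $\R$, stop. Otherwise pick one, $\lambda$, that does not, perform the applicable step below, and repeat.
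\begin{itemize}
\item[(a)] Suppose that $\lambda$ does not depend on $\bar\eta$. Shrink the domain so that some $\partial\lambda/\partial\zeta_l$ does not vanish. Delete $\zeta_l$ from $\zeta$ and append $\lambda$ to $z$.
\item[(b)] Otherwise, let $\eta^{(b)}$ be the highest derivative on which $\lambda$ depends. Append the $\eta^{(j)}$ with $j<b$ to $\zeta$, and rename $\eta^{(b)}$ as $\eta$. Shrink the domain so that some $c=\partial\lambda/\partial\eta_l$ does not vanish. Delete $\eta_l$ from $\eta$ and append $\lambda$ to $v$.
\end{itemize}
\end{al}

The partial derivatives are the coefficients of $d\lambda$ in the differentials of the chart. So only differentiation and linear algebra are needed.

\begin{theorem}\label{ThGeneral}
For every system (\ref{EqSystem}) and every initial box, Algorithm \ref{AlgoGeneral} stops with a closed chart on a nonempty open subset $V$ of the box. Let $\overline{\OBS}=\spn\{dt,dz,d\bar v\}$, and let $(t_0,x_0)$ and $w$ determine a point $P\in V$. Then $\theta$ is observable at $(t_0,x_0)$ under $w$ if $d\theta\in\overline{\OBS}$ near $P$, and only if $d\theta\in\overline{\OBS}$ at $P$. As the box varies, the sets $V$ cover a dense open subset of $Z$.
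\end{theorem}

\begin{proof}
We claim that, after suitable shrinking, each step produces a chart in which $Dz$ and $D\zeta$ involve no $\eta^{(j)}$ with $j\ge1$. The initial chart has this property. For step (a), the claim follows from the inverse function theorem and the chain rule.

In step (b), the renaming preserves the property. It follows that, for $j\ge1$, the function $D^j\lambda-c\,\eta_l^{(j)}$ involves only lower derivatives of $\eta_l$. Apply the inverse function theorem to $\lambda,\dots,D^N\lambda$, with $N$ so large that the domain does not restrict $\eta_l^{(j)}$ for $j>N$. The later equations are affine in their highest variable and can be solved in turn. Thus $\bar\lambda$ can replace $\bar\eta_l$. The expression of the old $\eta_l$ involves no derivative of the remaining $\eta$, so the claim holds.

Step (b) shortens $\eta$. Step (a) keeps $\eta$ and shortens $\zeta$. Hence the algorithm stops. At that moment $\R$ contains the outputs and the $f^iz$, and $D\R\subseteq\R$.

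Return to the coordinates $(t,x,\bar w)$, and apply Lemma \ref{LemHankel} with the single field $X=D$, the matrix $\Gamma=\partial(Dx)/\partial x$, the columns $f^i$, the rows $\nabla v_q$, and $\Theta=\overline{\OBS}$. Here $B\nabla\lambda=\nabla D\lambda$, so the entries with an initial column are the $f^iv_q^{(k)}$. The hypotheses hold with $s=n$ and $r=n-1$ near each point of a dense set. By the lemma and continuity, $f^iv_q^{(k)}\in\R$ for all $k$. So the chart is closed.

Necessity is now Lemma \ref{LemHidden}. Conversely, if $d\theta\in\overline{\OBS}$ near $P$, then $\theta$ is locally a function of $(t,z,\bar v)$. These functions belong to $\Hf$, so Lemma \ref{LemControl} gives sufficiency.
\end{proof}

\chapter{Applications}\label{ChAppl}

Both examples concern the pseudocode printed in \cite{M}.

\section{The bound $s+r$ cannot be lowered}\label{SecEx1}

On the region $x_2>0$, consider
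\[
\dot x_1=x_2w_1,\qquad \dot x_2=x_2u+x_1x_2w_1,\qquad \dot x_3=w_2,\qquad y=x_1 .
\]
Take $m=1$ and $\tih_1=x_1$. Applying $A^1$ repeatedly to $f$ gives
\[
x_2\partial_2,\qquad -\partial_1,\qquad \partial_2,\qquad -(\partial_1+x_1\partial_2)/x_2 ,
\]
and $A^0$ annihilates these fields. We find $s=2$ and $r=1$. The values of the four fields on $\tih_1$ are $0$, $-1$, $0$ and $-1/x_2$. The exit test is passed with $\OBS=\spn\{\nabla x_1,\nabla x_2\}$, so $x_2$ is observable by Theorem \ref{ThMain}.

The coordinate $x_2$ first appears at length $s+r=3$. Algorithm 5.2 of \cite{M} ends at length $2$ and returns only $\spn\{\nabla x_1\}$.

\section{Extensions do not always suffice}\label{SecEx2}

With $\sigma=w_1+w_2+w_3$ and no control, consider
\[
\dot x_1=\sigma,\qquad \dot x_2=x_3\sigma+x_4,\qquad \dot x_3=w_2,\qquad \dot x_4=w_3,\qquad y=(x_1,x_2).
\]
The curves $x_1(t)$, $x_2(t)$ and $x_3(t)$ can be prescribed freely, so the functions $t$, $\bar y$ and $x_3$ are independent. We show that no extension passes the exit test.

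An element $F$ of $\Hf$ is a polynomial in $t$ and $\bar y$. If it involves $\bar y$, let $y^{(l)}$ be the highest derivative present. Then $DF$ involves no $w^{(j)}$ with $j>l$, and
\[
\frac{\partial DF}{\partial w_k^{(l)}}=\frac{\partial F}{\partial y_1^{(l)}}+x_3\frac{\partial F}{\partial y_2^{(l)}}\not\equiv0,\qquad k=1,2,3 .
\]
Consider an extension whose unknown inputs are $w_k^{(j_k)}$. If $F$ is a function of its state and of $t$, then $l\le\min_kj_k$. So the row $(\partial DF/\partial w_k^{(j_k)})_k$ is a multiple of one fixed vector, the indicator of the smallest $j_k$. This row consists of the derivatives of $F$ along the unknown input fields of the extension. Therefore $m\le1$.

Suppose that the exit test were passed. By (\ref{EqD}), near a regular point the $2(N+1)$ independent components of $y,\dots,y^{(N)}$ would be functions of $t$, $z$ and the $mN$ components of $v,\dots,v^{(N-1)}$. This is impossible for large $N$. So Algorithm 5.1 of \cite{M} never stops on this system. Algorithm \ref{AlgoGeneral} stops with $z=(y_1,y_2,\dot y_2)$ and $v=(\dot y_1,\ddot y_2)$.

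\chapter{Conclusion}

The finiteness of the unknown input observability criterion comes from a pairing. The derivatives of the outputs along the autobrackets are entries of a Hankel array whose rows and columns are finitely generated, and the differential of a long entry is a combination of those of shorter ones. Once this is known, the codistribution defines a closed chart near each regular point. For generic unknown inputs, one control reveals the first group of coordinates of this chart, and no control reveals the second.

This proves Martinelli's theorem for systems in canonical form, and for the corrected general algorithm whenever it stops. The same lemma yields a procedure that stops for every system and decides observability on a dense open set.

\end{document}
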